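# Reception Capacity in the SINR Model: Approximation Schemes and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The *reception capacity* of a wireless network is the largest number of nodes that can hear a message in a single round. Dinitz and Ephraim introduced it in the graph model, showed under complexity assumptions that it is hard to approximate within a polylogarithmic factor, and asked what happens in the SINR model. We show that this hardness disappears, for every fixed rational path-loss exponent $\alpha>0$ and threshold $\beta>0$. Our main result is a deterministic polynomial-time approximation scheme for networks in the plane. It meets the threshold exactly, needs no bound on the ratios between distances or between powers, allows weights, and chooses each node's power from a given finite list. For arbitrary metrics we give a randomized quasi-polynomial-time approximation scheme, and show that the Exponential Time Hypothesis rules out a deterministic polynomial-time one.

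## 1 Introduction

How much a wireless network can deliver in one round is among the most basic questions about it. Most algorithmic work measures this by point-to-point links: given sender-receiver pairs, find as many as possible that can succeed together. Dinitz and Ephraim [9] pointed out that this ignores the ability of one antenna to reach many listeners. They proposed counting the nodes that hear something, and called the maximum the *reception capacity*.

They studied it in radio networks given by arbitrary graphs, where they obtained an $O(\log n)$-approximation and conditional polylogarithmic lower bounds. Physical interference, however, is not described by a graph. Signals fade with distance, and weak signals add up. The standard model of these effects is the SINR model, and [9] closes by asking how reception capacity behaves there.

Two features make this question difficult. First, a transmitter has no single scale. A listener next to it may tolerate a great deal of interference, while a listener at the edge of its range tolerates almost none. An arbitrarily small rounding error can lose every listener of the second kind. Second, interference is not local. A distant group of transmitters can matter as much as one nearby transmitter, and this can happen at many scales at once. We therefore cannot cut the network into pieces and ignore the interference between them.

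We overcome both difficulties, and show that the reception capacity of a network in the plane can be approximated to any fixed accuracy in polynomial time.

### 1.1 Modeling

Fix rational constants $\alpha,\beta>0$. A network consists of a set $V$ of $n\ge2$ distinct points in a metric $d$, a noise level $\nu\ge0$, a finite (possibly empty) list of positive powers for each node, and weights $w(s,r)\ge0$. In the plane the input gives coordinates and $d$ is Euclidean. Otherwise it gives the distances. All input numbers are rational, and $N$ denotes the length of the input in bits.

A *configuration* $p$ assigns to each node either a power from its list, making it a *transmitter*, or $0$, making it *silent*. The signal of $u$ at $r\ne u$ is $g(u,r)=p(u)/d(u,r)^\alpha$. A silent node $r$ *hears* a transmitter $s$ if
$$g(s,r)\ \ge\ \beta\Big(\nu+\sum_{u\ne s}g(u,r)\Big),$$
where sums over $u$ always range over transmitters.

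**Definition 1.** The *value* of a configuration is $\sum_r\max\{w(s,r): r\text{ hears }s\}$, where a node that hears nothing contributes $0$. The *reception capacity* $\mathsf{OPT}$ is the largest value of any configuration.

With one common power and unit weights, this is the definition of [9] under the SINR rule. If instead $w$ is supported on disjoint sender-receiver pairs, it is weighted point-to-point capacity.

## 2 Our Results

### 2.1 Networks in the Plane

**Theorem 1.** *Fix rational $\alpha,\beta>0$. There is a deterministic algorithm which, given a network in the Euclidean plane and $\epsilon\in(0,1)$, finds a configuration of value at least $(1-\epsilon)\mathsf{OPT}$ in time $N^{\mathrm{poly}(1/\epsilon)}$.*

The proof has three steps.

1. Silencing a small random fraction of the transmitters leaves most listeners with some slack. Each then needs only a constant number of signals exactly, and an estimate of the rest (Section 3).
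2. After giving up a few listeners, we arrange the plane into a hierarchy of cells so that $O(\log n)$ numbers describe the interference crossing the boundary of any cell (Sections 4.1 and 4.2).
3. Guessing these numbers separately would take superpolynomial time. We round them so that together they take only $O(\log n)$ bits, with an error that fits within the slack of the first step (Section 4.3).

### 2.2 Networks in General Metrics

The triangle inequality alone already gives an approximation scheme, at a higher cost.

**Theorem 2.** *Fix rational $\alpha,\beta>0$. There is a randomized algorithm which, given a network in any metric and $\epsilon\in(0,1)$, finds a configuration of expected value at least $(1-\epsilon)\mathsf{OPT}$ in time $N^{\mathrm{poly}(\log n/\epsilon)}$.*

Thus the problem is not APX-hard unless NP has randomized quasi-polynomial-time algorithms. On the other hand, Theorem 1 is unlikely to extend to all metrics.

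**Theorem 3.** *Fix rational $\alpha,\beta>0$ and assume the Exponential Time Hypothesis (ETH). For some $\epsilon>0$, no deterministic polynomial-time algorithm achieves ratio $1-\epsilon$ in general metrics, even with one common power and unit weights.*

Both theorems are proved in Section 5.

### 2.3 Related Work

**Capacity in wireless networks.** The lower bounds of [9] come from the Unique Coverage problem [8], whose hardness was strengthened in [13]. We know of no earlier work on approximating reception capacity in the SINR model.

Point-to-point capacity in that model has a long history. Its weighted version is NP-hard in the plane [11], and hence so is the problem in Theorem 1. Constant-factor approximations are known for the unweighted version with uniform power [10], with a class of oblivious powers [14], and with power control in fading metrics [17]. For the weighted version with power control, conflict graphs give a ratio that grows very slowly with the spread of the link lengths [15]. These algorithms rely on each sender having one receiver. The model of [3] keeps only the strongest few interferers at each receiver. We also treat a few strong signals separately, but account for all the others.

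**Techniques.** Dynamic programming over a dissection with logarithmically many portals is due to Arora [1]. Storing a slowly varying quantity by its differences was used for $k$-median by Arora, Raghavan and Rao [2]. Our upward and downward passes follow the fast multipole method [12] and well-separated pair decompositions [6]. Replacing a random tree by a short list of trees follows [7]. Lemma 5 plays the role of signal strengthening [16], which loses a constant factor. Theorem 2 combines the partitions of Mendel and Naor [19] with sparsification by sampling, as in [18]. Theorem 3 is a short reduction from [4].

### 2.4 Notation

We write $d(A,B)$ for the distance between sets. We assume that $\epsilon<1/3$ is rational and prove the ratio $1-3\epsilon$, which suffices after rescaling $\epsilon$.

Our algorithms test the signs of sums of $k$ terms of the form $ab^{\alpha/2}$, with $a$ and $b>0$ rational. By standard separation bounds [5], such a test takes time $2^{O(k)}$ times a polynomial in the bit length. We will have $k=\mathrm{poly}(1/\epsilon)$ in Section 4 and $k=\mathrm{poly}(\log n/\epsilon)$ in Section 5, so these tests fit within the stated running times.

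## 3 Creating Slack

Let $\Gamma\ge1$ be a parameter, and set $K=\lceil 4\Gamma/\epsilon^2+\Gamma/\beta\rceil+1$.

**Definition 2.** A transmitter $u$ is *prominent* at a silent node $r$ if at most $K$ transmitters, including $u$, have signal at least $g(u,r)/\Gamma$ at $r$. The *tail* $T(r)$ is the total signal at $r$ of the transmitters that are not prominent there.

**Lemma 4.** *At most $K$ transmitters are prominent at $r$. If $r$ hears $s$, then $s$ is prominent at $r$.*

*Proof.* For the first claim, apply the definition to the weakest prominent transmitter. For the second, the other signals sum to at most $g(s,r)/\beta$, so at most $\Gamma/\beta$ of them are as large as $g(s,r)/\Gamma$. ∎

**Lemma 5.** *There are a configuration $p$, a set $R$ of silent nodes, and a transmitter $s_r$ for each $r\in R$, such that $\sum_{r\in R}w(s_r,r)\ge(1-2\epsilon)\mathsf{OPT}$ and every $r\in R$ satisfies*
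$$g(s_r,r)\ \ge\ \beta\Big(\nu+\sum_{u\ne s_r}g(u,r)+\frac\epsilon2T(r)\Big).\tag{1}$$

*Proof.* Take an optimal configuration, with signals $g^*$ and tails $T^*$. For each $r$ that hears something, let $s_r$ attain its contribution to the value. Silence each transmitter independently with probability $\epsilon$. A prominent transmitter that survives stays prominent, so $T(r)\le T^*(r)$.

Fix such an $r$. If $T^*(r)=0$, then (1) holds whenever $s_r$ survives. Otherwise let $\tau$ be the largest non-prominent signal at $r$ before silencing. For $u\ne s_r$ put $x_u=\min\{g^*(u,r),\tau\}$, and let $X=\sum_{u\ne s_r}x_u$. Since $s_r$ is prominent, $X\ge T^*(r)$. Since more than $K$ signals are at least $\tau/\Gamma$, we also have $X\ge K\tau/\Gamma$.

The sum of $x_u$ over the silenced $u\ne s_r$ has mean $\epsilon X$ and variance at most $\epsilon\tau X$. By Chebyshev's inequality, it is below $\epsilon X/2$ with probability at most
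$$\frac{4\tau}{\epsilon X}\le\frac{4\Gamma}{\epsilon K}\le\epsilon .$$
So with probability at least $1-2\epsilon$, the transmitter $s_r$ survives and the interference at $r$ drops by at least $\epsilon T(r)/2$. In that case (1) holds. The lemma follows by linearity of expectation. ∎

## 4 An Approximation Scheme in the Plane

In this section we take $\Gamma=2$. Constants, including those in $O(\cdot)$, may depend on $\alpha$ and $\beta$, and polynomially on $1/\epsilon$.

### 4.1 Decomposing the Plane

Take a square of side $\ell_0=2^{O(N)}$ with $V$ in its interior, and let $\ell_i=\ell_0/2^i$. Put $\eta=\epsilon/18$, and choose an integer constant $D\ge10$ with $(1+3/D)^\alpha\le1+\eta$. Let $h=O(N)$ be such that all distances between nodes exceed $10D\ell_h$.

A *dissection* is a tree of axis-parallel rectangles, called *cells*, with levels $0,\dots,h$ and with the square as its root. A cell of level $i$ has both sides in $(\ell_i/3,\ell_i]$. If $i<h$, it is partitioned into at most 16 rectangles, and those containing nodes are its children. Each leaf contains one node, so there are $O(nh)$ cells.

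Set
$$\delta=\frac{\epsilon}{3(K+1)},\qquad M=\Big\lceil\frac{1152(\log_2n+1)}{\delta}\Big\rceil,\qquad\Lambda=\frac{192}{\delta}.$$
Note that $M=O(\log n)$ and $\Lambda=O(1)$.

**Definition 3.** A node $r$ is *safe* if $d(u,r)\ge\ell_i/M$ whenever $r$ and another node $u$ lie in different cells of level $i$. A pair of nodes $\{u,r\}$ is *safe* if $d(u,r)\ge\ell_i/\Lambda$ whenever they lie in different cells of level $i$.

A randomly shifted quadtree would put a node at risk at each of the $h$ levels. We reduce this to $O(\log n)$ levels by always cutting on the less populated side.

**Lemma 6.** *In polynomial time we can construct a list of dissections such that each node, and each pair, is unsafe in at most a $3\delta$ fraction of them.*

*Proof.* Call the nodes and pairs *items*. We first show that, given nonnegative weights on the items, we can build one dissection in which the unsafe items have at most a $\delta$ fraction of the weight.

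To subdivide a cell $Q$ of level $i$, treat its two sides separately. Starting with the whole side, cut any interval $J$ of length greater than $\ell_i/2$ as follows. Removing the midpoint of $J$ leaves two halves. Choose one that contains the coordinates of at most half the nodes of $Q$. The *window* consists of the points of this half whose distance from the midpoint is between $|J|/12$ and $|J|/6$. We cut at a point of the window that is not a coordinate of a node.

Both pieces have length between $|J|/3$ and $2|J|/3$, so two rounds of cutting suffice. The products of the final intervals form the required partition of $Q$. For each node, at most four cuts per level are made in its cell on an interval containing its coordinate.

A cut of $J$ *harms* a node of $Q$ with coordinate in $J$ if it passes within $\ell_i/M$ of that coordinate. It *harms* a pair $\{u,r\}$ of such nodes if it separates them and $\ell_i\ge\Lambda d(u,r)$. An item that is never harmed is safe. We choose each cut to minimize the weight that it harms. This weight is a step function of the position with $O(n)$ steps, and taking the midpoint of a best step keeps bit lengths polynomial.

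The minimum is at most the average over the window. It therefore suffices to show that, for each item, the fractions of the windows that would harm it sum to at most $\delta$. Every window at level $i$ has length at least $\ell_i/24$. For a pair $\{u,r\}$ the sum is thus at most
$$4\sum_{i:\ \ell_i\ge\Lambda d(u,r)}\frac{24\,d(u,r)}{\ell_i}\le\frac{192}{\Lambda}=\delta .$$

For a node $r$, each fraction is at most $48/M$. If it is nonzero, then $r$ lies in the chosen half, at distance at least $\ell_i/48$ from the midpoint. The cell of $r$ at level $i+6$, if that level exists, has sides at most $\ell_i/64$. It therefore projects into the chosen half and contains at most half the nodes of $Q$. This can happen for at most $6(\log_2n+1)$ levels, so the sum is at most $24(\log_2n+1)\cdot48/M\le\delta$.

Now start with unit weights and build $t=\lceil2\log_2n/\delta\rceil$ dissections, doubling the weights of the unsafe items after each one. An item that is unsafe $j$ times satisfies $2^j\le n^2(1+\delta)^t$, which gives $j\le3\delta t$. ∎

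### 4.2 Certifying Receptions

Fix a dissection. Two cells $A,B$ of level $i$ are *far* if $d(A,B)>D\ell_i$. Children of far cells are far, and distinct leaves are far. The ordered pair $(A,B)$ is a *channel* if $A$ and $B$ are far, their parents are not, and $B$ contains a safe node. For every safe $r$ and every node $u\ne r$, exactly one channel has $u\in A$ and $r\in B$.

For a channel of level $i$ and any $u\in A$ and $r\in B$,
$$D\ell_i<d(A,B)\le d(u,r)\le3D\ell_i\qquad\text{and}\qquad d(u,r)^\alpha\le(1+\eta)\,d(A,B)^\alpha.\tag{2}$$
Both follow because cells of level $i$ have diameter at most $\sqrt2\,\ell_i$. They also have disjoint interiors and area at least $\ell_i^2/9$, so each cell is an end of $O(1)$ channels. A channel is *open* if some pair $\{u,r\}$ with $u\in A$ and $r\in B$ is safe.

Given a configuration $p$ and a number $\mu(A,B)$ for every channel, called its *message*, we estimate the interference in three stages. Lists record transmitters together with their powers, and ties are broken by a fixed order on $V$. A list of the top $K$ members of a set is the whole set if it has fewer than $K$ members. Let $\gamma=\eta/(2h+2)$, so that $(1+\gamma)^{h+1}\le1+\eta$. Let $\langle x\rangle$ denote $x$ rounded up to an integer power of $1+\gamma$, with $\langle0\rangle=0$.

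**Upward.** Let $U(A)$ list the $K$ most powerful transmitters in $A$. This is determined by the lists of the children. At a leaf let $m(A)=0$. Otherwise let $m(A)=\langle x\rangle$, where $x$ is the sum of the children's values of $m$ and of the powers that are on the children's lists but not on $U(A)$. Then $m(A)$ is between $1$ and $1+\eta$ times the total power in $A$ outside $U(A)$.

**Across.** Let $E(A,B)=U(A)$ if the channel is open, and $E(A,B)=\emptyset$ otherwise. The *load* of the channel is
$$\lambda(A,B)=\frac{m(A)+\sum_{u\in U(A)\setminus E(A,B)}p(u)}{d(A,B)^\alpha}.$$
The messages are *valid* if $\mu\ge\lambda$ on every channel.

**Downward.** At the root let $H=\emptyset$ and $f=0$. At a cell $B$ with parent $B^+$, the *candidates* are the members of $H(B^+)$ and of the lists $E(A,B)$. Let $H(B)$ list the $K$ candidates with the largest $p(u)/d(u,B)^\alpha$, and say that the others are *dropped*. Put
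$$f(B)=\Big\langle f(B^+)+\sum_A\mu(A,B)+\sum_{u\text{ dropped at }B}\frac{p(u)}{d(u,B)^\alpha}\Big\rangle .$$

Write $H(r)$ and $f(r)$ for the values at the leaf containing $r$. A safe silent node $r$ is *certified* for $s\in H(r)$ if
$$g(s,r)\ \ge\ \beta\Big(\nu+f(r)+\sum_{u\in H(r)\setminus\{s\}}g(u,r)\Big).$$
The *certified value* is as in Definition 1, with certification in place of hearing.

Let $I(r)=\sum_{u\notin H(r)}g(u,r)$. A channel $(A,B)$ is *above* $r$ if $r\in B$.

**Lemma 7.** *Suppose that the messages are valid, and that $r$ is safe and silent.*

*(a) The loads of the channels above $r$ sum to at most $(1+\eta)^2I(r)$, and*
$$I(r)\ \le\ f(r)\ \le\ (1+\eta)^3I(r)+(1+\eta)\sum_{(A,B)\text{ above }r}\big(\mu(A,B)-\lambda(A,B)\big).$$

*(b) If $u$ is prominent at $r$ and $\{u,r\}$ is safe, then $u\in H(r)$.*

*Proof.* Each transmitter $u$ lies in the first cell of exactly one channel $(A,B)$ above $r$. It is either counted in the load of that channel, or dropped at one cell $B'$ on the path from $B$ to the leaf of $r$, or listed in $H(r)$. We have $d(A,B)\le d(u,B')\le d(u,r)$. So by (2), the loads and the dropped terms together are between $I(r)$ and $(1+\eta)^2I(r)$. The roundings of $f$ cost at most another factor $1+\eta$. This proves (a).

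In (b), the channel containing $u$ is open. If $u\notin U(A)$, or if $u$ is dropped, then $K$ other transmitters are ranked ahead of it. By (2), each of them has signal at least $g(u,r)/(1+\eta)\ge g(u,r)/2$ at $r$. This contradicts prominence. ∎

By (a), the certified value never exceeds the true value when the messages are valid.

### 4.3 Compressing the Messages

A channel *crosses* a cell $Q$ if exactly one of its ends is in the subtree rooted at $Q$. Let $Q$ have level $i$. Its *fringe* is the set of cells $B$ whose level $j$ satisfies $i\le j\le i+\log_2(3DM)$ and for which $d(B,\partial Q)\le3D\ell_j$.

**Lemma 8.** *The fringe of $Q$ has $O(\log n)$ cells. Of these, $O(1)$ have level $i$, and every other one has its parent in the fringe. Every channel $(A,B)$ crossing $Q$ has $B$ in the fringe. Only $O(1)$ open channels cross $Q$.*

*Proof.* The fringe cells of level $j$ lie in a region of area $O(\ell_i\ell_j)$, so there are $O(2^{j-i})$ of them. Summing over $j$ gives $O(M)$. A parent is at least as close to $\partial Q$ as its child, which proves the second claim.

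Let $(A,B)$ cross $Q$ and have level $j\ge i$. Take a node $u\in A$ and a safe node $r\in B$. They lie in different cells of level $i$, so $\ell_i/M\le d(u,r)\le3D\ell_j$. The segment $ur$ meets $\partial Q$. Hence $B$ is in the fringe. If the channel is open, the same argument with a safe pair gives $j\le i+\log_2(3D\Lambda)$, which leaves $O(1)$ choices. ∎

So $O(\log n)$ channels cross $Q$, and we can afford only a constant number of bits for each. We will measure each message in a unit that changes slowly from parent to child. The unit must not be inflated by prominent signals, since the slack in (1) is proportional only to the tail. Sums with their largest terms removed meet both needs.

**Lemma 9.** *For each cell $Q$ we can list, in time $N^{O(1)}$, a family $\mathcal M(Q)$ of assignments of messages to the channels crossing $Q$, with the following property. Every configuration has valid messages whose restriction to the channels crossing $Q$ is in $\mathcal M(Q)$ for every $Q$, and which satisfy, for every safe silent $r$,*
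$$\sum_{(A,B)\text{ above }r}\big(\mu(A,B)-\lambda(A,B)\big)\ \le\ \eta\max\{I(r),T(r)\}.\tag{3}$$

*Proof.* Fix a configuration. For a transmitter $u$ and a cell $B$ of level $j$, define
$$\phi(u,B)=\frac{p(u)\,\ell_j}{(\ell_j+d(u,B))^{\alpha+1}} .$$
For $0\le k\le K$, let $\Phi_k(B)$ be the sum of $\phi(u,B)$ over all transmitters, omitting the $k$ largest terms. Equivalently, it is the smallest sum that can be obtained by omitting at most $k$ terms. We need two facts about these sums.

First, passing from a cell to its child halves $\ell_j$ and changes $\ell_j+d(u,B)$ by a factor of at most 2. Each term therefore changes by a factor of at most $2^{\alpha+2}$, and so does each $\Phi_k$.

Second, if $r\in B$ then $\ell_j+d(u,r)\le3(\ell_j+d(u,B))$. For a silent $r$, writing $x=d(u,r)$, we get
$$\sum_{B\ni r}\phi(u,B)\ \le\ 3^{\alpha+1}p(u)\Big(\sum_{\ell_j\le x}\frac{\ell_j}{x^{\alpha+1}}+\sum_{\ell_j>x}\frac1{\ell_j^{\alpha}}\Big)=O(g(u,r)).$$
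At most $K$ transmitters are prominent at $r$. Omitting those transmitters in every cell containing $r$ gives
$$\sum_{B\ni r}\Phi_K(B)=O(T(r)).\tag{4}$$

*Defining the messages.* Let $\Psi_k(B)$ be $\Phi_k(B)$ rounded up to an integer power of 2, with $0$ left unchanged. Consider a channel $(A,B)$, and let $A'$ be the set of transmitters in $A$ that are not in $E(A,B)$. If $A'$ is empty, then the load is $0$ and we set $\mu(A,B)=0$. Otherwise let $\sigma=\sum_{u\in A'}\phi(u,B)$. By (2), $\sigma$ and $\lambda(A,B)$ are within a constant factor of each other.

Order all transmitters by decreasing $\phi(\cdot,B)$. Let $k\le K$ be the largest number such that none of the first $k$ is in $A'$. Then
$$\sigma\ \le\ \Phi_k(B)\ \le\ K\sigma+\Phi_K(B).\tag{5}$$
The first inequality holds because no term of $\sigma$ is omitted. The second is trivial if $k=K$. If $k<K$, then the transmitter in position $k+1$ is in $A'$, so each term in positions $k+1,\dots,K$ is at most $\sigma$.

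Let $\theta>0$ be a small rational constant, and let $\mu(A,B)$ be $\lambda(A,B)$ rounded up to a multiple of $\theta\Psi_k(B)$. These messages are valid. By (5),
$$\mu(A,B)-\lambda(A,B)\ \le\ 2\theta\,\Phi_k(B)\ \le\ \theta\cdot O\big(\lambda(A,B)+\Phi_K(B)\big).$$
Sum this over the channels above $r$, recalling that each cell is an end of $O(1)$ channels. By Lemma 7(a) and (4), the total is $\theta\cdot O(I(r)+T(r))$, with a constant that does not depend on $\theta$. A small enough $\theta$ gives (3).

*Listing the possibilities.* By the first inequality of (5), every message has the form $z\theta\Psi_k(B)$ with $k\le K$ and an integer $0\le z=O(1/\theta)$. Every nonzero $\Psi_k(B)$ lies between $2^{-O(N)}$ and $2^{O(N)}$. We generate $\mathcal M(Q)$ by making the following choices in all possible ways.

- For each of the $O(1)$ fringe cells at the level of $Q$, choose $\Psi_0,\dots,\Psi_K$. Each value has $O(N)$ options.
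- For each other fringe cell, choose $\Psi_0,\dots,\Psi_K$ within a factor $2^{\alpha+3}$ of the parent's values. Each value has $O(1)$ options.
- For each crossing channel, choose $k$ and $z$. There are $O(1)$ options.

By Lemma 8, these choices determine all crossing messages, and their number is $N^{O(1)}2^{O(\log n)}=N^{O(1)}$. ∎

### 4.4 The Dynamic Program

**Lemma 10.** *For a given dissection, we can maximize the certified value in time $N^{O(1)}$, over all configurations and all valid messages whose restrictions lie in the families $\mathcal M(Q)$.*

*Proof.* A *state* of a cell $Q$ specifies:

- the pair $(U(Q),m(Q))$;
- the pair $(H,f)$ of its parent, taken to be $(\emptyset,0)$ for the root;
- a member of $\mathcal M(Q)$, and the list $E$ of each open channel crossing $Q$.

By Lemma 8, a state contains $O(1)$ lists, each with at most $K$ entries. The numbers $m$ and $f$ are $0$ or powers of $1+\gamma$ between $2^{-O(N)}$ and $2^{O(N)}$. So there are $N^{O(1)}$ states.

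Every channel with $Q$ as an end crosses $Q$. A state therefore determines $H(Q)$, $f(Q)$, and the correct list and load of every channel $(Q,B)$. Discard the state if such a channel has the wrong list, or a message smaller than its load.

For each remaining state we compute the best total certified weight of the nodes in $Q$. At a leaf, we require $m=0$ and that $U$ is empty or lists the leaf's node with an allowed power. The state then determines the node's certified weight. At any other cell, we try all combinations of states of its at most 16 children, subject to three conditions:

- $(U(Q),m(Q))$ follows from the children by the upward rule;
- each child has $(H(Q),f(Q))$ as the pair of its parent;
- a channel that appears in two of these states, including the state of $Q$, has the same message and list in both.

We keep the largest sum of the children's values, or $-\infty$ if no combination qualifies.

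The cells crossed by a channel are those on the tree path between its ends, excluding their lowest common ancestor. The third condition therefore makes the two ends agree. So consistent choices of states correspond exactly to the configurations and messages in the lemma. ∎

*Proof of Theorem 1.* Run Lemma 10 on each dissection from Lemma 6, and return the configuration with the best certified value. Its true value is at least its certified value, so it remains to bound the latter.

Take $p$ and $R$ from Lemma 5. Call $r\in R$ *good* for a dissection if $r$ is safe and $\{u,r\}$ is safe for every $u$ prominent at $r$. By Lemmas 4 and 6, each $r$ fails to be good in at most a $3\delta(K+1)=\epsilon$ fraction of the dissections. So in some dissection, the sum of $w(s_r,r)$ over the good nodes is at least $(1-3\epsilon)\mathsf{OPT}$.

In that dissection, take the messages that Lemma 9 provides for $p$, and let $r$ be good. By Lemma 7(b), $H(r)$ contains all transmitters prominent at $r$, including $s_r$. Hence $I(r)\le T(r)$. Lemma 7(a) and (3) now give
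$$f(r)\ \le\ (1+\eta)^3I(r)+(1+\eta)\eta T(r)\ \le\ I(r)+9\eta T(r)\ =\ I(r)+\frac\epsilon2T(r).$$
By (1), $r$ is certified for $s_r$. ∎

## 5 General Metrics

### 5.1 A Quasi-Polynomial Approximation Scheme

In this section $M$, $\Gamma$, $h$ and $\gamma$ take new values, and constants depend only on $\alpha$ and $\beta$. We use the following theorem.

**Theorem 11** (Mendel and Naor [19]). *There is a constant $c$ such that, for every $n$-point metric of diameter $\Delta$ and every $M\ge c$, one can sample in polynomial time a sequence of successively finer partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots$ with the following properties. The parts of $\mathcal P_i$ have diameter at most $8^{-i}\Delta$. For each point $r$, with probability at least $n^{-c/M}$, the ball of radius $8^{-i}\Delta/M$ around $r$ lies in one part of $\mathcal P_i$ for every $i$.*

Take $M=\lceil c\ln n/\epsilon\rceil$, and call $r$ *safe* if the last event holds. Each node is safe with probability at least $1-\epsilon$. Put $\Gamma=(8M)^\alpha$, and define $K$ as in Section 3.

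**Lemma 12.** *We can split $V$ recursively into two pieces, down to singletons and with depth $h=O(\log n)$, so that the following holds. For every piece $Y$ with sibling $Y'$, there are positive functions $a$ and $b$ such that*
$$a(u)b(r)\ \le\ d(u,r)^{-\alpha}\ \le\ \Gamma a(u)b(r)\qquad\text{for all }u\in Y'\text{ and all safe }r\in Y.\tag{6}$$

*Proof.* Let $\rho(u,r)=8^{-i}\Delta$, where $i$ is the last index at which $u$ and $r$ share a part. If $r$ is safe, then $\rho(u,r)/(8M)\le d(u,r)\le\rho(u,r)$.

Refine the tree of parts to a binary tree with leaf set $V$. The value $\rho(u,r)$ depends only on the lowest common ancestor of $u$ and $r$. So for two leaves separated by a given tree edge, $\rho$ depends only on the leaf that is not below the edge. This gives (6) across the edge in either direction, with one of $a$ and $b$ equal to 1.

Finally, any set of at least two leaves of a binary tree is split by some edge into two parts, each with at most two thirds of the set. Split the pieces in this way. ∎

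*Proof of Theorem 2.* Choose a rational $\gamma=\Theta(\epsilon/h)$ with $(1+\gamma)^{4h+4}\le1+\epsilon/2$. Let $k=\lceil C\Gamma^2\gamma^{-2}\ln n\rceil$ for a large constant $C$. A *sketch* is a function of the form $\sum_i c_i\,d(u_i,\cdot)^{-\alpha}$ with at most $K+k$ terms. Each $u_i$ is a node, and each $c_i$ is either a listed power or a power of $1+\gamma$ between $2^{-O(N)}/k$ and $2^{O(N)}$. There are $N^{\mathrm{poly}(\log n/\epsilon)}$ sketches.

*Certificates.* A certificate for a configuration gives the following data for each piece $Y$ with sibling $Y'$:

- a list $E_Y$ of at most $K$ transmitters of $Y'$, with their powers;
- for each piece $Z\subseteq Y'$, a sketch $G_{Z,Y}$ whose nodes lie in $Z$.

On the safe nodes of $Y$, we require $G_{\{u\},Y}\ge g(u,\cdot)$ for singletons, and $G_{Z,Y}\ge G_{Z_1,Y}+G_{Z_2,Y}$ when $Z$ has children $Z_1,Z_2$.

For a safe silent $r$, the total signal at $r$ is then at most $F(r)=\sum_{Y\ni r}G_{Y',Y}(r)$, where the sum excludes the root. We certify $r$ for $s$ if $s\in E_Y$ for some $Y\ni r$ and
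$$g(s,r)\ge\beta\big(\nu+F(r)-g(s,r)\big).$$
A node certified for $s$ does hear $s$.

*The algorithm.* We maximize the certified value by dynamic programming over the pieces. The state of $Z$ contains:

1. $G_{Z,Y}$ and $E_Y$, for each $Y$ that is the sibling of $Z$ or of an ancestor of $Z$;
2. $G_{Y',Y}$ and $E_Y$, for each non-root piece $Y\supseteq Z$.

These are $O(h)$ sketches and lists, so there are $N^{\mathrm{poly}(\log n/\epsilon)}$ states. At a singleton, we try every power (including $0$) consistent with the lists and with the sketches of the first kind. The data of the second kind determine the node's certified weight. At a piece with children $Z_1,Z_2$, we try all pairs of states that inherit its lists and its sketches of the second kind, agree on $G_{Z_1,Z_2}$, $G_{Z_2,Z_1}$, $E_{Z_1}$ and $E_{Z_2}$, and satisfy the required inequalities.

*A good certificate exists.* Take $p$ and $R$ from Lemma 5. Let $E_Y$ list the $K$ transmitters of $Y'$ with the largest $p(u)a(u)$. By (6), any $u\in Y'$ that is prominent at a safe node of $Y$ is in $E_Y$.

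Fix a piece $Z\subseteq Y'$, and let $J(r)=\sum_{u\in Z\setminus E_Y}g(u,r)$. If this sum is nonempty, sample $k$ of its transmitters independently, with probabilities $\pi(u)$ proportional to $p(u)a(u)$. For a safe $r\in Y$, the variable $g(u,r)/\pi(u)$ has mean $J(r)$, and by (6) its values are within a factor $\Gamma$ of each other. By Hoeffding's inequality and a union bound, some sample has average $(1\pm\gamma)J(r)$ for all safe $r\in Y$.

Let $t$ be the height of $Z$ in the tree of pieces. Multiply this average by $(1+\gamma)^{4t}/(1-\gamma)$, and round its coefficients up to powers of $1+\gamma$. The result lies between $(1+\gamma)^{4t}J$ and $(1+\gamma)^{4t+4}J$. If the sum is empty, use the zero function. Adding the exact signals of $E_Y\cap Z$ defines $G_{Z,Y}$. The required inequalities hold because the children of $Z$ have height at most $t-1$.

For a safe $r\in R$, the quantity $F(r)$ counts every prominent signal exactly, and exceeds the total signal by at most $\epsilon T(r)/2$. By (1), $r$ is certified for $s_r$. The expected certified value is therefore at least $(1-\epsilon)(1-2\epsilon)\mathsf{OPT}$. ∎

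### 5.2 Hardness of Approximation

Braverman, Ko, Rubinstein and Weinstein [4] proved the following for some constant $\epsilon_0>0$. Under ETH, no deterministic polynomial-time algorithm, given a graph and an integer $k$, distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $(1-\epsilon_0)\binom k2$ edges.

*Proof of Theorem 3.* Given a graph with at least $k\ge2$ vertices, create two *twin* nodes at distance 1 for each vertex. Nodes of different vertices are at distance $2L$ if the vertices are adjacent, and at distance $L$ otherwise. For $L\ge1$ this is a metric. All powers and weights are 1.

Put $x=(2L)^{-\alpha}$ and $\nu=1/\beta-(k-1)x$. Choose $L$ to be a power of 2, polynomial in $k$, for which $x$ is rational and $2^\alpha x<\beta\nu$. Then a node can hear only its twin. A silent node hears its transmitting twin exactly when the interference is at most $(k-1)x$.

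A $k$-clique gives $k$ receptions, by letting one twin of each of its vertices transmit. Conversely, suppose that there are $t\ge1$ receptions. They belong to $t$ distinct vertices. If one of these has $j$ non-neighbors among the others, then
$$(t-1)+(2^\alpha-1)j\le k-1.$$
So $t\le k$ and $j\le(k-t)/(2^\alpha-1)$. Adding any $k-t$ further vertices gives a set of $k$ vertices with at most $k(k-t)/(1-2^{-\alpha})$ non-edges. If every such set has at least $\epsilon_0\binom k2\ge\epsilon_0k^2/4$ non-edges, then
$$t\le\Big(1-\frac{\epsilon_0(1-2^{-\alpha})}4\Big)k .$$
A sufficiently accurate approximation would therefore distinguish the two cases. ∎

## 6 Open Questions

Is there a polynomial-time approximation scheme in three dimensions? There the fringe of a cell has $O(\log^2n)$ members, so our counting gives only quasi-polynomial time. Can powers be chosen from continuous intervals while still meeting the threshold exactly? Finally, the exponent in Theorem 1 is a large polynomial in $1/\epsilon$. Can the running time be reduced to $f(\epsilon)N^{O(1)}$, at least for one common power?
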